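# Sharp trajectory bounds for a warm-started nested primal–dual scheme with a Lipschitz regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested primal–dual schemes minimize $f(u)+g(Au)$ by replacing the proximal step of the forward–backward method with a fixed number of warm-started inner iterations. They are known to converge to a minimizer. We study how far their iterates can be from those of the exact method, for $f$ convex and smooth and $g$ convex and Lipschitz continuous. Let $\delta$ be the error level of one inner loop and $R$ the initial distance from a minimizer. After $n$ outer iterations the two sequences are within $O(\delta+(\delta^2R\log 2n)^{1/3})$ of each other, plus the total length of the inertial steps. Without the warm start the distance can be of order $\delta\sqrt n$. For one inner iteration, no inertia, $R\ge\delta$ and $n$ large compared with $(R/\delta)^2$, our bound is sharp, logarithm included, until it reaches the order of $R$. We also show that $N$ steps of the non-inertial scheme with one inner iteration approximate the subgradient flow on a bounded time interval with error $O(N^{-2/3})$. In high dimension, no deterministic or randomized algorithm that accesses $g$ through $N$ proximal evaluations has a worst-case error of smaller order. In this model, computing the flow to accuracy $\varepsilon$ therefore has complexity $\Theta(\varepsilon^{-3/2})$, and the nested scheme is optimal.

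**Keywords** Primal–dual algorithms · Forward–backward algorithms · Warm start · Subgradient flows · Oracle complexity

## 1 Introduction

This paper is concerned with the composite problem

$$\min_{u\in\mathbb R^d}F(u)\equiv f(u)+g(Au),\tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient, $A\in\mathbb R^{d'\times d}$, and $g$ is convex and $D$-Lipschitz. Total variation models and overlapping group penalties lead to problems of this kind.

The reference method for (1) is the forward–backward (FB) iteration

$$x_{n+1}=\operatorname{prox}_{\alpha g\circ A}\big(x_n-\alpha\nabla f(x_n)\big),\tag{2}$$

which is a time discretization of the subgradient flow

$$X'(t)\in-\partial F(X(t)).\tag{3}$$

The intermediate points of (2) and (3) matter in their own right. A reconstruction obtained by early stopping is one of them, and nonlinear spectral decompositions of images require the whole total variation flow [8].

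The proximal operator in (2) is seldom explicit, so it is approximated by an inner loop on a dual variable. One line of work tightens the inner tolerance as $n$ grows; see [17, 18] and, for a recent complexity analysis, [11]. Another fixes the number $K$ of inner iterations and starts each loop where the previous one ended. Chen and Loris [6] proved that this warm start is enough for convergence to a minimizer. Bonettini, Prato and Rebegoldi [4] added inertial steps of finite total length and obtained an ergodic $O(1/n)$ rate. A preconditioned version appears in [1], and a related method that is accelerated under strong convexity of the dual problem appears in [7].

These results describe the approach to the solution set. They do not say whether the nested scheme approximates the method (2) from which it is derived. Both [6] and [4] regard the loss of control on the proximal accuracy as the price of a fixed inner budget. Yet in the experiments of [4, Sect. 4.1] the progress per outer iteration depends little on $K$.

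One inner loop with dual parameter $\beta<1/\|A\|^2$ makes an error of at most $2\delta$, where

$$\delta=\frac{\alpha D}{\sqrt{\beta K}}.\tag{4}$$

A step-by-step comparison of the nested iterates $u_n$ with (2) then gives a distance of order $\delta\sqrt n$, and this order is attained if the inner loop restarts from zero. We show that the warm start changes the accumulation law. Let $R$ be the distance from the common starting point to a minimizer, and let $\Gamma_n$ be the total length of the inertial steps taken so far. No strong convexity, error bound or rank condition on $A$ is assumed.

- **Trajectory bound.** For all $n$ and $K$ (Theorem 1),
$$\|u_n-x_n\|\le2\delta+7\big(\delta^2R\log_2(2n)\big)^{1/3}+\Gamma_n .$$
Without inertia, and for $\delta$ small compared with $R$, the trajectory is thus followed for a number of iterations exponential in $(R/\delta)^2$. A cold start can lose it after $O((R/\delta)^2)$ iterations.

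- **Optimal computation of the flow.** Let $G=\|A\|D$, and suppose that the initial slope $\operatorname{dist}(0,\partial F(u_0))$ is at most $S$. With $K=1$, no inertia and $N>LT$ steps, the scheme follows (3) on $[0,T]$ with error $O(TG^{2/3}S^{1/3}N^{-2/3})$ whenever $4S\le G\le NS$ (Theorem 2). In high dimension, every randomized algorithm that accesses $g$ through $N$ proximal evaluations has a worst-case error of at least this order (Theorem 3).

- **Sharpness of the logarithm.** For fixed $K$, no inertia, $R\ge\delta$ and large $n$, the worst-case distance from (2) is of order $\min\{R,(\delta^2R\log n)^{1/3}\}$ (Theorem 4). In particular, however large $K$ is, the two methods can converge to minimizers whose distance is of order $R$.

For $f=0$, minimizing $F$ or computing one of its proximal points to accuracy $\varepsilon$ takes $O(1/\varepsilon)$ proximal evaluations of $g$ [2, 4]. Computing its flow is therefore strictly harder.

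The upper bounds come from comparing both sequences with a coarse implicit Euler polygon. Along each side of the polygon the reference dual variable is constant. The warm start then makes the inner errors telescope, so that $\delta^2$ is paid once per side instead of once per iteration. The estimate for the polygon itself is due to Rulla [16] and Nochetto, Savaré and Verdi [14]. Earlier comparisons between algorithms and flows include the qualitative convergence theorems for splitting schemes in [10, 12] and the theory surveyed in [15]. The lower bounds use the max-type function of Nemirovski and Yudin [13] and random rotations as in Woodworth and Srebro [19]. The new ingredient is a function with many hidden chains, of which a proximal evaluation can advance only one. We are not aware of earlier bounds of the above orders for a fixed inner budget, or of an oracle lower bound for (3) in this composite setting.

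Section 2 collects the estimates for the exact methods and for the inner loop. Section 3 states the algorithm and proves the upper bounds. Section 4 contains the lower bounds, and Sect. 5 the conclusions.

## 2 Preliminaries

### 2.1 Problem setting

**Assumption 1**

(i) $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz.

(ii) $g:\mathbb R^{d'}\to\mathbb R$ is convex and $D$-Lipschitz.

(iii) $F$ has a minimizer $\hat u$.

(iv) $\alpha,\beta>0$ satisfy $\alpha L<1$ and $\beta\|A\|^2<1$.

All trajectories start from the same point $u_0=x_0=X(0)$, and $R=\|u_0-\hat u\|$. By (ii), the domain of the conjugate $g^*$ lies in the ball of radius $D$, and $\partial F(u)=\nabla f(u)+A^T\partial g(Au)$. The inclusion (3) has a unique Lipschitz solution, which satisfies it for almost every $t$ [5, Ch. III].

We use three standard facts. The map $I-\alpha\nabla f$ is nonexpansive. We have

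$$f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge\frac\alpha2\|\nabla f(u)-\nabla f(x)\|^2\qquad\forall\,u,x.\tag{5}$$

Finally, by [3, Lemma 2.3],

$$2\alpha\big(F(x_{n+1})-F(z)\big)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2\qquad\forall\,z.\tag{6}$$

**Lemma 1** *For every integer $m\ge2$ there is $p\in\partial F(x_m)$ such that*

$$\|x_m-\hat u\|^2+2\alpha m\big(F(x_m)-F(\hat u)\big)+(\alpha m)^2\|p\|^2\le4R^2.$$

*Proof* Let $P_n=\|x_n-\hat u\|^2+2\alpha n(F(x_n)-F(\hat u))$. Inequality (6) with $z=\hat u$ and with $z=x_n$ gives $P_n-P_{n+1}\ge n\|x_{n+1}-x_n\|^2$. The FB map is nonexpansive, so $\|x_{n+1}-x_n\|$ is nonincreasing. Since $m(m-1)/2\ge m^2/4$, summation yields

$$P_m+\tfrac14m^2\|x_m-x_{m-1}\|^2\le R^2 .$$

Define $p$ by $\alpha p=(I-\alpha\nabla f)(x_{m-1})-(I-\alpha\nabla f)(x_m)$. Then $p\in\partial F(x_m)$ and $\alpha\|p\|\le\|x_m-x_{m-1}\|$, and the claim follows. □

### 2.2 Implicit Euler polygons

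Fix times $0\le t_0<t_1<\cdots$ tending to infinity, a point $z^0$ and $p_0\in\partial F(z^0)$. With $h_j=t_j-t_{j-1}$, set

$$z^j=\operatorname{prox}_{h_jF}(z^{j-1}),\qquad p_j=\frac{z^{j-1}-z^j}{h_j}\in\partial F(z^j).$$

The associated *Euler polygon* is $Z(t)=z^{j-1}-(t-t_{j-1})p_j$ for $t\in[t_{j-1},t_j]$. We also define

$$B_j(z)=F(z)-F(z^j)-\langle p_j,z-z^j\rangle,\qquad V_j=h_j^2\big(\|p_{j-1}\|^2-\|p_j\|^2\big),\qquad V=\sum_{j\ge1}V_j .$$

The function $B_j$ is convex and nonnegative, and it vanishes at $z^j$. The next lemma is a version of the estimates in [14, 16]. Its last part uses the usual Lyapunov function of the proximal point method [9].

**Lemma 2**

(i) $0\le2h_jB_j(z^{j-1})\le V_j$.

(ii) *If $t_0=0$ and $z^0=u_0$, then $\|X(t)-Z(t)\|^2\le V$ for all $t\ge0$.*

(iii) *If $h_j\equiv h$, then $V\le h^2\|p_0\|^2$.*

(iv) *If $h_j\le t_{j-1}/m$ for all $j$, then*

$$m^2V\le\|z^0-\hat u\|^2+2t_0\big(F(z^0)-F(\hat u)\big)+t_0^2\|p_0\|^2 .$$

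*Proof* (i) Convexity gives $F(z^{j-1})-F(z^j)\le h_j\langle p_{j-1},p_j\rangle$. Hence

$$B_j(z^{j-1})\le h_j\langle p_{j-1}-p_j,p_j\rangle\le\frac{h_j}2\big(\|p_{j-1}\|^2-\|p_j\|^2\big).$$

(ii) For almost every $t\in[t_{j-1},t_j]$ we have $-(X-Z)'\in\partial B_j(X)$. Therefore

$$\frac{d}{dt}\|X-Z\|^2\le2B_j(Z)-2B_j(X)\le2B_j(z^{j-1}).$$

Now integrate and use (i).

(iii) The sum telescopes.

(iv) Since $V_j\ge0$, we may replace $h_j$ by $t_{j-1}/m$ in each term. Summing by parts,

$$m^2V\le t_0^2\|p_0\|^2+\sum_{j\ge1}(t_j^2-t_{j-1}^2)\|p_j\|^2 .$$

The inclusion $p_j\in\partial F(z^j)$ implies $F(z^{j-1})-F(z^j)\ge h_j\|p_j\|^2$ and

$$\|z^{j-1}-\hat u\|^2-\|z^j-\hat u\|^2\ge h_j^2\|p_j\|^2+2h_j\big(F(z^j)-F(\hat u)\big).$$

So the nonnegative quantity $\|z^j-\hat u\|^2+2t_j(F(z^j)-F(\hat u))$ decreases at step $j$ by at least $(h_j^2+2t_{j-1}h_j)\|p_j\|^2=(t_j^2-t_{j-1}^2)\|p_j\|^2$. This bounds the series. □

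### 2.3 The inner primal–dual loop

Given $a\in\mathbb R^d$ and $v^0\in\mathbb R^{d'}$, the inner loop of [4, 6] is

$$u^k=a-\alpha A^Tv^k,\qquad v^{k+1}=\operatorname{prox}_{\beta\alpha^{-1}g^*}\big(v^k+\beta\alpha^{-1}Au^k\big),\qquad u^+=\frac1K\sum_{k=1}^Ku^k .\tag{7}$$

As in those papers, let $\|v\|_A^2=\|v\|^2-\beta\|A^Tv\|^2$. We put

$$E(v,y)=\frac{\alpha^2}{\beta K}\|v-y\|_A^2 .$$

By (4), $0\le E(v,y)\le4\delta^2$ whenever $\|v\|,\|y\|\le D$.

**Lemma 3** *For all $y\in\operatorname{dom}g^*$ and $z\in\mathbb R^d$,*

$$\|u^+-z\|^2+E(v^K,y)\le\|a-\alpha A^Ty-z\|^2+E(v^0,y)+2\alpha\big(g(Az)+g^*(y)-\langle y,Az\rangle\big).$$

*The same inequality without the terms $E$ holds for $u^+=\operatorname{prox}_{\alpha g\circ A}(a)$.*

*Proof* The optimality condition for $v^k$ reads

$$Au^k-\tfrac\alpha\beta(I-\beta AA^T)(v^k-v^{k-1})\in\partial g^*(v^k).$$

Testing it with $y$ gives, as in [4, Lemma 7(ii)],

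$$\langle y-v^k,Au^k\rangle+g^*(v^k)-g^*(y)\le\frac\alpha{2\beta}\big(\|v^{k-1}-y\|_A^2-\|v^k-y\|_A^2\big).$$

Since $u^k=a-\alpha A^Tv^k$, the left-hand side is a convex function of $v^k$. Let $\bar v=\frac1K\sum_{k=1}^Kv^k$, so that $u^+=a-\alpha A^T\bar v$. Jensen's inequality yields

$$2\alpha\big(\langle y-\bar v,Au^+\rangle+g^*(\bar v)-g^*(y)\big)\le E(v^0,y)-E(v^K,y).\tag{8}$$

Moreover, $a-\alpha A^Ty-z=u^+-z+\alpha A^T(\bar v-y)$, and hence

$$\|u^+-z\|^2\le\|a-\alpha A^Ty-z\|^2+2\alpha\langle y-\bar v,Au^+\rangle+2\alpha\langle\bar v-y,Az\rangle .$$

We conclude by (8) and the inequality $\langle\bar v,Az\rangle-g^*(\bar v)\le g(Az)$.

The exact proximal point has the form $u^+=a-\alpha A^T\bar v$ with $Au^+\in\partial g^*(\bar v)$. In that case (8) holds with right-hand side zero. □

## 3 Algorithm and trajectory analysis

The scheme under study is Algorithm 1 of [4]. For $\gamma_n\equiv0$ it is the method of [6].

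> **Algorithm 1** Nested primal–dual scheme with warm start
>
> Choose $u_{-1}=u_0$, a vector $v_0$ with $\|v_0\|\le D$, an integer $K\ge1$, and $\gamma_n\ge0$. For $n=0,1,\dots$
>
> 1. Set $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$.
> 2. Run (7) with $a=\bar u_n-\alpha\nabla f(\bar u_n)$ and $v^0=v_n$.
> 3. Set $u_{n+1}=u^+$ and $v_{n+1}=v^K$.

Note that $\|v_n\|\le D$ for all $n$. We write

$$\mu_n=\gamma_n\|u_n-u_{n-1}\|,\qquad\Gamma_n=\sum_{i<n}\mu_i .$$

The convergence hypothesis of [4] is that $\Gamma_n$ is bounded. Assumption 1 is in force throughout this section.

### 3.1 Distance from the exact forward–backward iterates

We first compare one step of the algorithm with an FB step and with a step along a straight line.

**Lemma 4**

(i) $\|u_{n+1}-x_{n+1}\|^2\le\|\bar u_n-x_n\|^2+4\delta^2$.

(ii) *Let $x\in\mathbb R^d$, $y\in\partial g(Ax)$ and $p=\nabla f(x)+A^Ty$. Define*

$$B^f(z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,\qquad B^g(z)=g(Az)-g(Ax)-\langle y,A(z-x)\rangle .$$

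*Then for every $z$, with $z^+=z-\alpha p$,*

$$\|u_{n+1}-z^+\|^2+E(v_{n+1},y)\le\|\bar u_n-z\|^2+E(v_n,y)+2\alpha\big(B^f(z)+B^g(z^+)\big).\tag{9}$$

*The same inequality without the terms $E$ holds with $x_n,x_{n+1}$ in place of $\bar u_n,u_{n+1}$.*

*Proof* (i) Write $x_{n+1}=x_n-\alpha\nabla f(x_n)-\alpha A^Ty$ with $y\in\partial g(Ax_{n+1})$, and apply Lemma 3 with this $y$ and $z=x_{n+1}$. The last term in that lemma vanishes. Furthermore,

$$a-\alpha A^Ty-z=(I-\alpha\nabla f)(\bar u_n)-(I-\alpha\nabla f)(x_n)$$

has norm at most $\|\bar u_n-x_n\|$.

(ii) Apply Lemma 3 at the point $z^+$. Its last term equals $2\alpha B^g(z^+)$. With $\phi=\nabla f(\bar u_n)-\nabla f(x)=\nabla B^f(\bar u_n)$, we have $a-\alpha A^Ty-z^+=\bar u_n-z-\alpha\phi$. By the convexity of $B^f$ and (5),

$$\|\bar u_n-z-\alpha\phi\|^2\le\|\bar u_n-z\|^2+2\alpha\big(B^f(z)-B^f(\bar u_n)\big)+\alpha^2\|\phi\|^2\le\|\bar u_n-z\|^2+2\alpha B^f(z).$$

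The argument for the FB step is identical. □

The inertial steps are handled by an elementary implication, valid for nonnegative numbers:

$$\Phi\le\sqrt W+\Gamma,\quad\Phi_+^2\le(\Phi+\mu)^2+\Delta\quad\Longrightarrow\quad\Phi_+\le\sqrt{W+\Delta}+\Gamma+\mu .\tag{10}$$

Combined with Lemma 4(i), it gives the step-by-step estimate

$$\|u_n-x_n\|\le2\delta\sqrt n+\Gamma_n .\tag{11}$$

This estimate does not use the warm start. The next one does.

**Lemma 5** *Let $Z$ be an Euler polygon whose times $t_j$ are multiples of $\alpha$, with $t_0=\alpha n_0$.*

(i) *If $\|u_{n_0}-z^0\|\le\sqrt W+\Gamma_{n_0}$ and $t_0\le\alpha n\le t_I$, then*

$$\|u_n-Z(\alpha n)\|\le\sqrt{W+4I\delta^2+V}+\Gamma_n .$$

(ii) *If $z^0=x_{n_0}$, then $\|x_n-Z(\alpha n)\|\le\sqrt V$ for all $n\ge n_0$.*

*Proof* Write $p_j=\nabla f(z^j)+A^Ty_j$ with $y_j\in\partial g(Az^j)$. For $t_{j-1}\le\alpha n<t_j$, apply (9) with $x=z^j$, $y=y_j$ and $z=Z(\alpha n)$, so that $z^+=Z(\alpha(n+1))$.

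The functions $B^f$ and $B^g$ are convex and nonnegative, they vanish at $z^j$, and their sum is $B_j$. On the $j$-th side of the polygon each is therefore bounded by its value at $z^{j-1}$. Thus

$$\Phi_n=\big(\|u_n-Z(\alpha n)\|^2+E(v_n,y_j)\big)^{1/2}$$

satisfies $\Phi_{n+1}^2\le(\Phi_n+\mu_n)^2+2\alpha B_j(z^{j-1})$ along this side. The side consists of $h_j/\alpha$ steps, so by Lemma 2(i) the additive terms sum to at most $V_j$.

At the beginning of each side, the term $E(v_n,y_j)$ is introduced or replaces $E(v_n,y_{j-1})$. This increases $\Phi_n^2$ by at most $4\delta^2$. Repeated use of (10) proves (i). Part (ii) follows in the same way, without the terms $E$ and $\mu_n$. □

**Theorem 1** *Under Assumption 1, the iterates of Algorithm 1 and of (2) satisfy, for all $n\ge1$,*

$$\|u_n-x_n\|\le2\delta+\min\Big\{2R,\ 7\big(\delta^2R\log_2(2n)\big)^{1/3}\Big\}+\Gamma_n .\tag{12}$$

*Proof* Inequality (9) with $x=z=\hat u$ and $p=0$ gives $\|u_n-\hat u\|\le R+2\delta+\Gamma_n$ and $\|x_n-\hat u\|\le R$. This proves the bound with $2R$.

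Put $\Lambda=\log_2(2n)$. We claim that for every integer $m\ge2$,

$$\|u_n-x_n\|\le2\delta\sqrt{m\Lambda}+\frac{4R}m+\Gamma_n .\tag{13}$$

For $n\le m$ this follows from (11). For $n>m$, consider the Euler polygon with $t_0=\alpha m$, $z^0=x_m$ and $p_0$ given by Lemma 1. Its times are chosen by dividing each interval $[2^i\alpha m,2^{i+1}\alpha m]$, $i\ge0$, into $m$ steps of length $2^i\alpha$. Then $h_j\le t_{j-1}/m$, and Lemmas 1 and 2(iv) give $V\le4R^2/m^2$.

The polygon reaches time $\alpha n$ within $I=m\lceil\log_2(n/m)\rceil$ steps, and $m+I\le m\Lambda$ because $m\ge2$. By (11) we may take $W=4m\delta^2$ in Lemma 5. Its two parts give

$$\|u_n-x_n\|\le\sqrt{4m\Lambda\delta^2+V}+\sqrt V+\Gamma_n ,$$

which implies (13).

Now let $m_*=(R^2/(\delta^2\Lambda))^{1/3}$ and $Y=(\delta^2R\Lambda)^{1/3}$, so that $R=m_*Y$ and $\delta\sqrt{m_*\Lambda}=Y$. If $m_*\le1$, then $2R\le7Y$ and there is nothing more to prove. Otherwise take $m=\lceil m_*\rceil\le2m_*$ in (13). The first two terms there add up to at most $(2\sqrt2+4)Y\le7Y$. □

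**Remark 1** The warm start is essential. Fix $n$, $K$, $\alpha$, $\beta$, and take $d=1$, $f=0$, $g=D|\cdot|$, $A=\sigma=(2nK\beta)^{-1/2}$ and $u_0=n\alpha\sigma D$. Then $R=u_0=\delta\sqrt{n/2}$ and $x_n=0$.

Suppose that $\gamma_i\equiv0$ and every inner loop starts from $v^0=0$. For an input $0\le a\le u_0$, the dual iterates satisfy $0\le v^k\le K\beta\sigma a/\alpha\le D/2$, so the projection in (7) is inactive and $u^k=(1-\beta\sigma^2)^ka$. Hence $u_{i+1}\ge(1-\frac1{2n})u_i$, and

$$|u_n-x_n|\ge R/2=\delta\sqrt{n/8}.$$

Thus (11) has the right order for a cold start.

Theorem 1 also transfers to the nested scheme the decrease of $F$ that the exact method achieves on the given problem.

**Corollary 1** *Let $\gamma_n\equiv0$ and $U_n=\frac1n\sum_{i=n+1}^{2n}u_i$. Then*

$$F(U_n)\le F(x_n)+\frac{6\delta^2+49\big(\delta^2R\log_2(2n)\big)^{2/3}}{\alpha n}.$$

*Proof* We apply the ergodic estimate [4, Theorem 3], without inertia, to the run started at $(u_n,v_n)$. It implies that for all $z$ and $y$,

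$$f(U_n)+\langle AU_n,y\rangle-g^*(y)-F(z)\le\frac{\|u_n-z\|^2+E(v_n,y)}{2\alpha n}.$$

Take $z=x_n$ and $y\in\partial g(AU_n)$, and use (12). □

### 3.2 Distance from the subgradient flow

**Theorem 2** *Let Assumption 1 hold, let $S>0$ satisfy $\operatorname{dist}(0,\partial F(u_0))\le S$, and let $T=\alpha N$. Then*

$$\max_{n\le N}\|u_n-X(\alpha n)\|\le4(\delta^2ST)^{1/3}+2\delta+2\alpha S+\Gamma_N .\tag{14}$$

*In particular, let $K=1$, $\gamma_n\equiv0$, $\beta=1/(2\|A\|^2)$ and $G=\|A\|D$. If $S\le G\le NS$, then*

$$\max_{n\le N}\|u_n-X(\alpha n)\|\le10\,\varepsilon_N,\qquad\varepsilon_N:=T\,G^{2/3}S^{1/3}N^{-2/3}.\tag{15}$$

*Proof* Let $m=\lceil(ST/\delta)^{2/3}\rceil$. Take the Euler polygon with $t_0=0$, $z^0=u_0$, $\|p_0\|\le S$ and constant step $h=\alpha\lceil N/m\rceil\le T/m+\alpha$. It reaches time $T$ within $m$ steps, and $V\le h^2S^2$. By Lemma 5(i) with $W=0$ and Lemma 2(ii),

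$$\|u_n-X(\alpha n)\|\le2\delta\sqrt m+2hS+\Gamma_n .$$

Since $\sqrt m\le1+(ST/\delta)^{1/3}$, this gives (14).

In the special case, $\delta=\sqrt2\,GT/N$ and $\alpha S\le GT/N\le\varepsilon_N$. The right-hand side of (14) is then at most $(4\cdot2^{1/3}+2\sqrt2+2)\varepsilon_N\le10\,\varepsilon_N$. □

**Remark 2** The inertial rule used in the experiments of [4] enforces $\mu_n\le10\|u_1-u_0\|n^{-1.1}$. Since $\|u_1-x_1\|\le2\delta$ and $\|x_1-u_0\|\le\alpha S$, it gives $\Gamma_N\le110(2\delta+\alpha S)$. Hence (15) also holds for that FISTA-like scheme, with a larger constant. As $\alpha\to0$ it traverses the flow at the same speed as the non-inertial method.

**Remark 3** Consider the total variation flow on the unit square, discretized by finite differences with mesh size $\Delta x$ and measured in discrete $L^2$ norms. Here $D=1$ and $\|A\|\le\sqrt8/\Delta x$, so $K=1$ and $\beta=\Delta x^2/16$ give $\delta=4\alpha/\Delta x$. The non-inertial scheme is explicit and uses no smoothing. For data with bounded $S$, its distance (14) from the spatially discrete flow tends to zero as soon as $\alpha=o(\Delta x)$. The estimate (11) would require $\alpha=o(\Delta x^2)$.

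## 4 Lower bounds

Throughout this section,

$$f=0,\qquad u_0=0,\qquad Au=(u,u)\in\mathbb R^{2d},$$

so that $\|A\|=\sqrt2$. All the difficulty is placed in $g$.

### 4.1 A family of hard problems

In the problems below, the flow moves steadily along a few *clock* coordinates. Whenever a clock crosses one of a number of short intervals, the flow is pushed in a block of further, *hidden* directions. A proximal evaluation will uncover a hidden direction of a block only if the clock at its output lies in the corresponding interval.

**Parameters.** Fix $G,\rho,T_1>0$, a real number $M\ge1$ and an integer $J\ge1$. For each *scale* $s=1,\dots,J$ let

$$T_s=4^{s-1}T_1,\qquad S_s=\rho/T_s,\qquad N_s=M^{3/2}G/S_s .$$

We require that $S_1\le G/4$ and that the $N_s$ are integers. Put

$$m=\lceil M\rceil,\qquad k_s=\lceil2N_s/m\rceil,\qquad\theta_s=\frac G{4\sqrt{k_s}} .$$

Since $M\le m\le2M\le N_s$,

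$$2N_s\le mk_s\le3N_s,\qquad N_s/M\le k_s\le3N_s/M .\tag{16}$$

**Clocks and blocks.** Let $c_s:\mathbb R\to\mathbb R$ be the convex function with

$$c_s(\rho)=0,\qquad c_s'(r)=-S_s\min\{1,(1-r/\rho)_+\}.$$

For each scale, divide $[\rho/4,\rho/2]$ into $m$ equal intervals. A *block* $j$ is a scale together with one of these intervals, denoted $I_j$. We write $k_j,\theta_j$ for the parameters of its scale $s$.

Let $b_j$ vanish outside $I_j$, and on $I_j$ let it be the chord of $c_s$ over $I_j$ minus $c_s$. Then $b_j\ge0$ and $c_s+b_j$ is convex. At any point, at most one $b_j$ of each scale is positive. All slopes of $c_s$ and $c_s+b_j$ lie in $[-S_s,0]$. They are at most $-S_s/2$ at points $r<\rho/2$, and at most $-0.3S_s$ at points $r\le0.7\rho$. Since $c_s''=1/T_s$ on $I_j$,

$$b_j\ge\frac{3\rho^2}{512\,m^2T_s}\quad\text{on the middle half of }I_j .\tag{17}$$

**The function $g$.** Choose an orthonormal family in $\mathbb R^d$ consisting of clock vectors $e^1,\dots,e^J$ and hidden vectors $e_{j,i}$, $1\le i\le k_j$. For $w\in\mathbb R^{2d}$ put

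$$r_s(w)=\langle(e^s,0),w\rangle,\qquad c(w)=\sum_sc_s(r_s(w)),\qquad b_j(w)=b_j(r_s(w)),$$

where in the last formula $s$ is the scale of $j$. Define orthonormal vectors of $\mathbb R^{2d}$ by

$$q_{j,2i-1}=(-e_{j,i},0),\qquad q_{j,2i}=(0,e_{j,i}).$$

For $\nu\ge0$ and $0\le l\le2k_j$, consider the convex *pieces*

$$\varphi_{j,l}(w)=c(w)+\mathbf 1_{\{l\text{ odd}\}}\,b_j(w)+\theta_j\sum_{l'=1}^l\langle q_{j,l'},w\rangle+\nu(2k_j-l)\sqrt{1+\|w\|^2},\tag{18}$$

and set

$$g_\nu=\max_{j,l}\varphi_{j,l},\qquad F_\nu=g_\nu\circ A .$$

The term containing $\nu$ is needed only for Theorem 3. Each piece has Lipschitz constant at most $G/3+\sqrt2\,G/4+2k_j\nu$. Hence $g_\nu$ is $D$-Lipschitz with $D=G/\sqrt2$ for all small $\nu\ge0$, and then $\|A\|D=G$.

On the range of $A$ the sum in (18) telescopes. Writing $r_s=\langle e^s,u\rangle$, we find

$$F_0(u)=\sum_sc_s(r_s)+\max\Big\{0,\ \max_{j,i}\big(b_j(Au)-\theta_j\langle e_{j,i},u\rangle\big)\Big\}.\tag{19}$$

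**Lemma 6** *Let $X$ be the flow of $F_0$ with $X(0)=0$. For every hidden vector $e_{j,i}$ of scale $s$ and all $t\ge T_s$,*

$$\langle e_{j,i},X(t)\rangle\ge\zeta_s:=\frac\rho{171\,M\sqrt{N_s}} .$$

*Proof* By (19), $F_0$ is a maximum of convex functions, and $-X'$ is a convex combination of subgradients of the active ones. Hence all clock and hidden coordinates are nondecreasing, and $S_s/2\le r_s'\le S_s$ while $r_s<\rho/2$. The clock $r_s$ therefore crosses $(\rho/4,\rho/2)$ within the time interval $(T_s/4,T_s)$. These time intervals are disjoint, so at most one $b_j$ is positive at any time.

By symmetry and uniqueness of the flow, the hidden coordinates of block $j$ have a common value $\xi_j(t)\ge0$. Whenever $b_j>\theta_j\xi_j$, only the functions of block $j$ are active in (19), and then $\xi_j'=\theta_j/k_j$.

Crossing the middle half of $I_j$ takes time at least $T_s/(8m)$. Either $\theta_j\xi_j$ reaches the value in (17) during this crossing, or $\xi_j'=\theta_j/k_j$ throughout it. Thus

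$$\xi_j(T_s)\ge\min\Big\{\frac{3\rho^2}{512\,m^2T_s\theta_s},\ \frac{\theta_sT_s}{8mk_s}\Big\}.$$

Now use (16), $m\le2M$ and $GT_s=\rho N_sM^{-3/2}$. The first term is at least $3\rho/(512M\sqrt{N_s})$ and the second is at least $\rho/(96\sqrt3\,M\sqrt{N_s})$. Both exceed $\zeta_s$. □

Given counters $i_j\in\{0,\dots,k_j\}$, we call $e_{j,i}$ *revealed* if $i\le i_j$, and $q_{j,l}$ revealed if $l\le2i_j$. We denote by $w^\perp$ the component of $w$ orthogonal to all the vectors $(e^s,0)$ and $q_{j,l}$.

**Lemma 7** *Let $\tau>0$ and $\bar w=\operatorname{prox}_{\tau g_\nu}(w)$. Set $l_j=2i_j+1$ if $b_j(\bar w)>0$, and $l_j=2i_j$ otherwise.*

(i) *Let $\nu=0$. If $w$ is orthogonal to all unrevealed $q_{j,l}$, then $\bar w$ is orthogonal to all $q_{j,l}$ with $l>l_j$.*

(ii) *Let $\nu>0$. If $\theta_j|\langle q_{j,l},w\rangle|\le\nu\|w^\perp\|$ for all unrevealed $q_{j,l}$, then no piece $\varphi_{j,l}$ with $l>l_j$ is active at $\bar w$.*

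*Proof* By the choice of $l_j$, for every $l$,

$$\mathbf 1_{\{l\text{ odd}\}}\,b_j(\bar w)\le\mathbf 1_{\{l_j\text{ odd}\}}\,b_j(\bar w).\tag{20}$$

(i) Let $\tilde w$ be obtained from $\bar w$ by deleting its components along the $q_{j,l}$ with $l>l_j$. The clocks do not change. We have $\varphi_{j,l}(\tilde w)=\varphi_{j,l}(\bar w)$ for $l\le l_j$, and (20) gives $\varphi_{j,l}(\tilde w)\le\varphi_{j,l_j}(\bar w)$ for $l>l_j$. So $g_0(\tilde w)\le g_0(\bar w)$. Also $\|\tilde w-w\|\le\|\bar w-w\|$. The proximal point is unique, hence $\tilde w=\bar w$.

(ii) The vector $(w-\bar w)/\tau$ is a convex combination of subgradients of pieces at $\bar w$. By (18),

$$w=(1+\lambda)\bar w+\sum_s\lambda^s(e^s,0)+\sum_{j,l}\lambda_{j,l}\,q_{j,l},\qquad\lambda\ge0,\quad\lambda_{j,l}\ge0,\quad\lambda^s\in\mathbb R .$$

In particular $w^\perp=(1+\lambda)\bar w^\perp$. For unrevealed $q_{j,l}$ it follows that

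$$\theta_j\langle q_{j,l},\bar w\rangle\le\frac{\theta_j\langle q_{j,l},w\rangle}{1+\lambda}\le\nu\|\bar w^\perp\|<\nu\sqrt{1+\|\bar w\|^2}.$$

The sum of the last two terms of (18), evaluated at $\bar w$, is therefore strictly decreasing in $l$ for $l\ge2i_j$. Together with (20), this gives $\varphi_{j,l}(\bar w)<\varphi_{j,l_j}(\bar w)$ for all $l>l_j$. □

### 4.2 The complexity of computing the flow

By an *algorithm with $N$ proximal evaluations* we mean a measurable, possibly randomized procedure of the following kind. It knows $f$, $A$, $u_0$ and all numerical parameters. It chooses $N$ pairs $(w,\tau)$ adaptively, receives $\operatorname{prox}_{\tau g}(w)$ for each, and returns a point of $\mathbb R^d$. There is no restriction on the queries, on the steplengths $\tau$, or on the work between queries. By Moreau's identity, proximal evaluations of $g^*$ are covered as well.

**Theorem 3** *Let $T,S,G>0$ and $N\in\mathbb N$ satisfy $4S\le G\le NS$, and let $d$ be sufficiently large. For every algorithm with $N$ proximal evaluations there is a convex $D$-Lipschitz function $g$ with $\|A\|D=G$ such that $F=g\circ A$ has a minimizer, $\operatorname{dist}(0,\partial F(0))\le S$, and the output $u$ satisfies*

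$$\|u-X(T)\|\ge\frac{\varepsilon_N}{342}$$

*with probability at least $9/10$. Here $\varepsilon_N$ is defined in (15).*

*Proof* Use the construction with $J=1$, $T_1=T$, $\rho=ST$ and $M=(NS/G)^{2/3}$. Then $N_1=N$ and $\rho/M=\varepsilon_N$. We drop the index of the scale, so $\zeta=\varepsilon_N/(171\sqrt N)$. For $\nu>0$ the function $F_\nu$ is coercive. The pieces with $l=0$ are active at the origin, so $-Se^1\in\partial F_\nu(0)$.

*Step 1: choice of $\nu$.* Let $X_\nu$ be the flow of $F_\nu$. Since $F_\nu\ge F_0$ and $\|X_0(t)\|\le GT$ on $[0,T]$, the subgradient inequality gives

$$\frac12\frac d{dt}\|X_\nu-X_0\|^2\le(F_\nu-F_0)(X_0)-(F_\nu-F_0)(X_\nu)\le2k\nu\sqrt{1+2G^2T^2}.$$

By Lemma 6 we can fix $\nu>0$, independently of $d$ and of the hidden vectors, so that $g=g_\nu$ is $D$-Lipschitz and

$$\langle e_{j,i},X_\nu(T)\rangle\ge\tfrac34\zeta\qquad\text{for all }j,i.\tag{21}$$

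Next fix $\eta>0$ with

$$mk\eta^2\le\tfrac34,\qquad2\eta\theta\le\nu,\qquad2\eta GT\le\tfrac14\zeta .\tag{22}$$

We draw the hidden vectors as a uniformly distributed orthonormal family in the orthogonal complement of $e^1$. By Fubini's theorem, it suffices to prove the probability bound, with respect to this family, for a deterministic algorithm.

*Step 2: simulated runs.* For each sequence of blocks $(j_1,\dots,j_N)$ we define a simulated run. All counters start at zero. After the $t$-th query is made, the counter $i_{j_t}$ is increased by one, unless it already equals $k$. The query is then answered with $g$ replaced by the maximum of the pieces $\varphi_{j,l}$ with $l\le2i_j$.

In a simulated run, each query and the output depend only on the vectors revealed before them. Conditionally on those vectors, each unrevealed vector $e$ is uniformly distributed on the unit sphere of the space $H$ orthogonal to them and to $e^1$. This space has dimension at least $d-N-1$. So, for a vector $z$ determined by the revealed ones,

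$$|\langle e,z\rangle|\le\eta\|P_Hz\|\tag{23}$$

fails with probability at most $2\exp(-(d-N-1)\eta^2/2)$.

We require (23) for every simulated run, for $z$ equal to either half of any query or to the output, and for every $e$ unrevealed at that moment. These are at most $m^N(2N+1)mk$ conditions. For large $d$ they all hold with probability at least $9/10$. We work on this event from now on.

*Step 3: the true run is a simulated run.* Suppose that the first $t-1$ answers of the true run agree with those of the simulated runs beginning with $j_1,\dots,j_{t-1}$. Then the $t$-th query $w=(w',w'')$ is also the same. Let $w_H=(P_Hw',P_Hw'')$. By (23) and (22),

$$\|w^\perp\|^2\ge(1-mk\eta^2)\|w_H\|^2\ge\tfrac14\|w_H\|^2 .$$

Every unrevealed $q_{j,l}$ therefore satisfies

$$\theta|\langle q_{j,l},w\rangle|\le\theta\eta\|w_H\|\le\nu\|w^\perp\|,$$

and Lemma 7(ii) applies to the true answer $\bar w$. At most one block has $b_j(\bar w)>0$. Let $j_t$ be this block, or any block if there is none. The simulated function then contains every piece that is active at $\bar w$. It has the same subdifferential as $g$ at $\bar w$, so it gives the same answer. This completes the induction.

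*Step 4: conclusion.* At the end of the run, at least $mk-N\ge N$ hidden vectors are unrevealed. If $\|u\|>2GT$, then $\|u-X_\nu(T)\|\ge GT\ge\varepsilon_N$. Otherwise (23) and (22) give $|\langle e,u\rangle|\le\zeta/4$ for every unrevealed $e$. By (21),

$$\|u-X_\nu(T)\|\ge\sqrt N\,\frac\zeta2=\frac{\varepsilon_N}{342}.\qquad\square$$

Each inner iteration of Algorithm 1 uses one proximal evaluation. Solving (15) and Theorem 3 for $N$ thus gives the following result.

**Corollary 2** *Let $4S\le G$ and $0<\varepsilon\le ST/500$. Consider the problems, in arbitrary dimension, that satisfy Assumption 1(ii)–(iii) with $f=0$, $\|A\|D\le G$ and $\operatorname{dist}(0,\partial F(u_0))\le S$. The worst-case number of proximal evaluations of $g$ needed to compute $X(T)$ within $\varepsilon$, deterministically or with probability $1/2$, is*

$$\Theta\Big(G\sqrt S\,(T/\varepsilon)^{3/2}\Big).$$

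*Algorithm 1 with $K=1$ and $\gamma_n\equiv0$ attains this order, and it approximates the flow at all its intermediate times as well.*

The choice of $K$ is left as an open issue in [4]. For the purpose of following the flow, Corollary 2 shows that no other choice, no other inner solver and no inertial rule improves on $K=1$ by more than a constant factor in the worst-case number of proximal evaluations.

### 4.3 The logarithm cannot be removed

Algorithm 1 never returns to a part of the trajectory that it has passed. We use this to add up the errors made on many time scales.

**Theorem 4** *Let $K\ge1$, $\alpha,D>0$, $\beta=1/4$, $R\ge\delta$ and $n\ge4\cdot10^6KR^2/\delta^2$. There are a dimension $d$ and a convex $D$-Lipschitz function $g$ such that $F=g\circ A$ has a minimizer of norm $R$, and Algorithm 1 with $v_0=0$ and $\gamma_i\equiv0$ satisfies*

$$\|u_{n'}-x_{n'}\|\ge\frac1{1200}\min\Big\{R,\ \Big(\frac{\delta^2R\log_2(2n)}K\Big)^{1/3}\Big\}\qquad\text{for all }n'\ge n .$$

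*Proof* Put

$$G=\sqrt2D,\qquad Q=\frac{2KR}{\alpha G}=\frac{\sqrt{8K}\,R}\delta>1,\qquad J=\min\big\{\lfloor Q^2\rfloor,\ 1+\lfloor\tfrac14\log_2n\rfloor\big\}.$$

We use $g=g_0$ with

$$\rho=R/\sqrt J,\qquad M=(Q^2/J)^{1/3},\qquad T_1=\alpha\lceil700Q\rceil .$$

Then $1\le M\le Q$ and $S_1\le G/4$, and $N_s=2KT_s/\alpha$ is an integer. The hypothesis on $n$ gives $T_1\le\alpha\sqrt n$, and $4^{J-1}\le\sqrt n$, so $T_J\le\alpha n$. By (19), the point $\rho\sum_se^s$ minimizes $F$, and its norm is $R$.

*Step 1: the clocks of the algorithm.* Consider an inner iteration within outer step $i$, which takes the dual variable from $v$ to $v^+$. By Moreau's identity,

$$w=4\alpha v+A(u_i-\alpha A^Tv),\qquad\bar w=\operatorname{prox}_{4\alpha g}(w),\qquad v^+=\frac{w-\bar w}{4\alpha}\in\partial g(\bar w).\tag{24}$$

Every dual iterate is zero or a subgradient of $g$. It is therefore orthogonal to $(0,e^s)$ and satisfies $r_s(v)\in[-S_s,0]$. Consequently $\langle e^s,u_i\rangle$ is nondecreasing in $i$, and

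$$|r_s(\bar w)-\langle e^s,u_i\rangle|=\alpha|3r_s(v)-4r_s(v^+)|\le4\alpha S_s\le\rho/10 .$$

As long as $\langle e^s,u_i\rangle<0.6\rho$, we have $r_s(\bar w)\le0.7\rho$, and hence $r_s(v^+)\le-0.3S_s$. The clock then advances by at least $0.3\alpha S_s$ in this outer step. Thus $\langle e^s,u_i\rangle\ge0.6\rho$ for all $i\ge2T_s/\alpha$. After the first $N_s$ inner iterations, therefore, $r_s(\bar w)\ge\rho/2$ and all $b_j$ of scale $s$ vanish at $\bar w$.

*Step 2: directions that are never revealed.* Start with all counters at zero. In each inner iteration, increase $i_j$ by one (up to $k_j$) for the blocks with $b_j(\bar w)>0$. By (24), Lemma 7(i) and induction, the dual iterates are orthogonal to all unrevealed $q_{j,l}$, and the primal iterates are orthogonal to all unrevealed hidden vectors.

An inner iteration reveals at most one hidden vector of each scale. By Step 1, at most $N_s$ hidden vectors of scale $s$ are ever revealed, and by (16) at least $N_s$ never are. For $n'\ge n$, Lemma 6 gives

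$$\|u_{n'}-X(\alpha n')\|\ge\Big(\sum_sN_s\zeta_s^2\Big)^{1/2}=\frac R{171M}.$$

*Step 3: conclusion.* Since $f=0$, the points $x_{n'}$ are the nodes of the Euler polygon with constant step $\alpha$. The initial slope is at most $\sum_sS_s\le2S_1$. By Lemma 2(ii)–(iii),

$$\|x_{n'}-X(\alpha n')\|\le2\alpha S_1\le\frac R{350Q}\le\frac R{342M}.$$

Therefore

$$\|u_{n'}-x_{n'}\|\ge\frac R{342M}=\frac R{342}\Big(\frac J{Q^2}\Big)^{1/3}.$$

It remains to insert $J\ge\min\{Q^2/2,\ \tfrac15\log_2(2n)\}$ and $Q^2=8KR^2/\delta^2$, and to note that $342\cdot40^{1/3}<1200$. □

**Remark 4** Both sequences in Theorem 4 converge to minimizers; for Algorithm 1 this is [4, Theorem 2]. If we also take $\log_2(2n)\ge KR^2/\delta^2$, the two limits are at least $R/1200$ apart. Hence no dimension-free bound that is uniform in $n$ can tend to zero with $\delta$. For $K=1$, Theorems 1 and 4 together show that the worst-case time needed to reach a distance of order $R$ is $2^{\Theta(R^2/\delta^2)}$ as $R/\delta\to\infty$.

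## 5 Conclusions

For a Lipschitz regularizer, a fixed number of warm-started inner iterations reproduces the forward–backward trajectory with an error that grows only like $(\log n)^{1/3}$, apart from the length of the inertial steps. This growth occurs in the worst case. With a single inner iteration, the same scheme computes the subgradient flow with the optimal order $\varepsilon^{-3/2}$ of proximal evaluations.

Three questions remain open. The bounds of Theorems 1 and 4 differ by a factor $K^{1/3}$, so the dependence on $K$ is not settled. Our analysis does not cover functions $g$ that encode constraints, since it uses the boundedness of $\operatorname{dom}g^*$. Finally, Theorem 3 counts proximal evaluations of an unknown $g$. It does not determine how many products with $A$ are needed when $g$ is known explicitly.

## References

1. Aleotti, S., Donatelli, M., Krause, R., Scarlato, G.: A preconditioned version of a nested primal-dual algorithm for image deblurring. arXiv:2409.13454 (2024)
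2. Beck, A., Teboulle, M.: A fast dual proximal gradient algorithm for convex minimization and applications. Oper. Res. Lett. **42**, 1–6 (2014)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
4. Bonettini, S., Prato, M., Rebegoldi, S.: A nested primal–dual FISTA-like scheme for composite convex optimization problems. Comput. Optim. Appl. **84**, 85–123 (2023)
5. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
6. Chen, J., Loris, I.: On starting and stopping criteria for nested primal-dual iterations. Numer. Algorithms **82**, 605–621 (2019)
7. Condat, L., Sadiev, A., Richtárik, P.: A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245 (2026)
8. Gilboa, G.: A total variation spectral framework for scale and texture analysis. SIAM J. Imaging Sci. **7**, 1937–1961 (2014)
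9. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
10. Kato, T., Masuda, K.: Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. J. Math. Soc. Japan **30**, 169–178 (1978)
11. Li, H., Wang, X.: A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551 (2026)
12. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math. **53**, 525–589 (2000)
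15. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
16. Rulla, J.: Error analysis for implicit approximations to solutions to Cauchy problems. SIAM J. Numer. Anal. **33**, 68–87 (1996)
17. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. In: Advances in Neural Information Processing Systems 24 (2011)
18. Villa, S., Salzo, S., Baldassarre, L., Verri, A.: Accelerated and inexact forward-backward algorithms. SIAM J. Optim. **23**, 1607–1633 (2013)
19. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
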